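# How Fast Can Timescale Separation Increase in Double-Step Alternating Extragradient? Tight Bounds for Star-Convex-Star-Concave Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim & Kim (2024) proposed a double-step alternating extragradient method with a growing timescale separation $\tau_k$ and a look-ahead parameter $\gamma_k$. On star-convex-star-concave problems with Lipschitz gradient, they proved that the gradient vanishes along a subsequence if $\sum_k\tau_k^{-2}=\infty$. We determine how far this guarantee can be improved on that class.

Let $\omega_k=\tau_k^{-1}(\tau_k^{-1}+\gamma_k^{-1})$. Under a standard step size condition, the squared gradient norms are summable against the weights $\omega_k$. Our main result is a converse for *regular* schedules, which include constants and the usual power laws. Every sufficiently small and slowly varying sequence with a small enough weighted square sum is, up to constant factors, the sequence of gradient norms on some instance of fixed dimension.

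Consequently, for $\tau_k\sim k^\alpha$ and $\gamma_k=\sqrt{\tau_k}$, the guarantee holds exactly up to $\alpha=2/3$. Without the double step, it holds exactly up to $\alpha=1/2$. For no regular schedule with $\tau_k,\gamma_k\to\infty$ can the subsequence be replaced by the whole sequence. We also show that, in high dimension, no randomized first-order method improves the order of the extragradient rate on this class.

## 1. Introduction

Adversarial training and generative modeling lead to nonconvex-nonconcave problems

$$\min_x\max_y f(x,y),$$

for which local minimax points are a natural solution concept (Jin et al., 2020). Gradient methods become stable at many such points when the min player is slowed down by a large factor $\tau$ (Fiez & Ratliff, 2021; Chae et al., 2024). The required factor depends on the unknown solution.

Kim & Kim (2024) therefore let $\tau_k$ tend to infinity. They also let the max player respond to a look-ahead step of size $\eta/\gamma_k$, with $\gamma_k=\sqrt{\tau_k}$, which stabilizes non-strict local minimax points. Faster growth of $\tau_k$ reaches the unknown stability threshold sooner. However, their global guarantee needs $\sum_k\tau_k^{-2}=\infty$, and they left the further study of $\tau_k$ open.

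One might expect the true condition to be $\sum_k\tau_k^{-1}=\infty$, which only says that the min player can travel arbitrarily far. We show that neither condition is the right one for their method. Our contributions are as follows. All concern star-convex-star-concave objectives with Lipschitz gradient, and the upper bounds assume the step size condition (3) below.

- **The Exact Limit on Increasing Timescale Separation**

  (a) **Attainable gradient sequences:** In Section 5, we bound $\sum_k\omega_k\|F(z_k)\|^2$, where $F$ is the saddle gradient. For regular schedules, we then realize every small, slowly varying sequence that obeys a bound of this form.

  (b) **Consequences:** For regular schedules, $\liminf_k\|F(z_k)\|=0$ holds on every instance if and only if $\sum_k\omega_k=\infty$. We also obtain the exact worst-case rate, and an instance with $\limsup_k\|F(z_k)\|>0$ whenever $\tau_k,\gamma_k\to\infty$.

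- **A Lower Bound for All First-Order Methods**

  In Section 6, we show that reaching $\|F\|\le\epsilon$ takes $\Omega(L^2D^2/\epsilon^2)$ queries in high dimension, even with randomization. Here $L$ is the smoothness constant and $D$ bounds the initial distance. Acceleration is possible both for convex-concave problems and for star-convex minimization, but not on this class.

## 2. Related Work

**Two-Timescale Methods** Jin et al. (2020), Fiez & Ratliff (2021) and Chae et al. (2024) study large fixed separations. Li et al. (2023) increase the separation adaptively on nonconvex-strongly-concave problems. Ha (2026) constructs nonconvex-PŁ games on which descent ascent fails because the separation is too small. Hu & Simchi-Levi (2026) and Chen et al. (2026) find local minimax points with different algorithms. The closest result to ours is Theorem 7.1 of Kim & Kim (2024). We know of no published improvement of its growth condition, and of no matching lower bound.

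**Complexity under Relaxed Convexity** Extragradient (EG) needs $O(\epsilon^{-2})$ queries under the Minty condition (see Diakonikolas et al., 2021). This improves to $O(\epsilon^{-1})$ for convex-concave problems (Yoon & Ryu, 2021), and to $\tilde O(\epsilon^{-2/3})$ for star-convex minimization (Hinder et al., 2020; Jin, 2020). On compact domains, Minty problems can also be solved in time polynomial in the dimension and $\log(1/\epsilon)$ (Anagnostides et al., 2025). Section 6 uses the chain and random rotation framework of Woodworth & Srebro (2017) and Carmon et al. (2020). Since star-convex minimization can be accelerated, our chain has to involve both players.

**Counterexamples by Interpolation** Prescribing iterates and then interpolating an objective is a standard technique (Cartis et al., 2010). Our construction is related to the function of Whitney (1935) that is nonconstant on a connected set of critical points. Fractal constructions also yield pathological subgradient dynamics (Ríos-Zertuche, 2022). We use the embedding of Assouad (1983), a spiral in the manner of Nash (1954), and Peano's classical example of unequal mixed partial derivatives.

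## 3. Preliminaries

### 3.1. Notations and Problem Setting

Write $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. Norms are Euclidean or operator norms. We use the two assumptions of the global analysis of Kim & Kim (2024).

**Assumption 1** (Smoothness). *The function $f$ is $C^1$, and $\nabla_xf$ and $\nabla_yf$ are Lipschitz in $z$ with constants satisfying $L_x^2+L_y^2\le L^2$.*

Given a point $z^*=(x^*,y^*)$, define

$$\begin{aligned}
\Delta_x[f]&=\langle\nabla_xf(x,y),x-x^*\rangle-f(x,y)+f(x^*,y),\\
\Delta_y[f]&=f(x,y)-f(x,y^*)-\langle\nabla_yf(x,y),y-y^*\rangle .
\end{aligned}$$

**Assumption 2** (Star-convex-star-concave). *There is a stationary point $z^*$, called a center, for which $\Delta_x[f]\ge0$ and $\Delta_y[f]\ge0$ everywhere.*

Kim & Kim (2024) list two further inequalities, which follow from these. Indeed, if $\Delta_x[f]\ge0$, then $t\mapsto[f(x^*+t(x-x^*),y)-f(x^*,y)]/t$ is nondecreasing for $t>0$. Hence $f(x,y)\ge f(x^*,y)+\langle\nabla_xf(x^*,y),x-x^*\rangle$. The inequality for $y$ is symmetric. In particular,

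$$f(x^*,y)\le f(z^*)\le f(x,y^*).\tag{1}$$

An **$(L,D)$-instance** is a function satisfying both assumptions, together with an initial point $z_0$ such that $\|z_0-z^*\|\le D$.

### 3.2. Double-Step Alternating Extragradient

A **schedule** consists of a nondecreasing sequence $\tau_k\in[1,\infty)$ and a sequence $\gamma_k\in[1,\infty]$. Given a step size $\eta>0$, put $h_k=\eta/\tau_k$ and $g_k=\eta/\gamma_k$. The method Alt2-EG is

$$\begin{aligned}
u_k&=x_k-h_k\nabla_xf(x_k,y_k),&v_k&=y_k+\eta\nabla_yf\big(x_k-g_k\nabla_xf(x_k,y_k),\,y_k\big),\\
x_{k+1}&=x_k-h_k\nabla_xf(u_k,v_k),&y_{k+1}&=y_k+\eta\nabla_yf\big(u_k-g_k\nabla_xf(u_k,v_k),\,v_k\big).
\end{aligned}\tag{2}$$

The choice $\gamma_k=\infty$ gives two-timescale EG, and $\gamma_k=\tau_k$ gives ordinary alternation. Define

$$\omega_k=\frac1{\tau_k}\Big(\frac1{\tau_k}+\frac1{\gamma_k}\Big),\qquad S_K=\sum_{k<K}\omega_k .$$

Our upper bounds use the condition

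$$\kappa:=\sup_k\ \eta L\,(1+\eta L/\gamma_k)<1.\tag{3}$$

It holds for every schedule if $\eta\le1/(2L)$. If $\eta<1/L$ and $\gamma_k\to\infty$, it holds after discarding finitely many iterations.

## 4. The Known Global Guarantee and Its Two Limitations

Under Assumptions 1 and 2, Kim & Kim (2024, Theorem 7.1) show for increasing schedules and $\eta<1/L$ that

$$\sum_k\tau_k^{-2}=\infty\quad\Longrightarrow\quad\liminf_{k\to\infty}\|F(z_k)\|=0 .$$

They state this for the alternating operator, whose norm is within a factor of two of $\|F\|$. Sections 5 and 6 address two limitations of this result.

1) It does not say whether the growth condition, or the passage to a subsequence, is necessary.
2) Even without separation, its proof gives only $O(1/K)$ for the best squared gradient norm. It does not say whether another method can do better.

## 5. Addressing the First Limitation: The Exact Growth Condition

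### 5.1. An Improved Upper Bound

**Theorem 5.1.** *For any schedule and step size satisfying (3), Alt2-EG on any $(L,D)$-instance satisfies*

$$\sum_{k=0}^\infty\omega_k\|F(z_k)\|^2\le\frac{10D^2}{\eta^2(1-\kappa^2)} .$$

The proof follows that of Kim & Kim (2024), but keeps a descent term from their Lemma D.1 that they discard. Our main work is the converse.

### 5.2. A Matching Converse

**Definition 1.** *A schedule is* **regular** *if $\tau_{k+1}/\tau_k\to1$ and $\tau_k\,|1/\gamma_{k+1}-1/\gamma_k|\to0$. A positive sequence $(\lambda_k)$ is* **$c$-admissible** *if, for all $k$,*

$$\lambda_k\le c,\qquad\Big|\frac1{\lambda_{k+1}}-\frac1{\lambda_k}\Big|\le\frac c{\tau_k},\qquad\text{and}\qquad\sum_j\omega_j\lambda_j^2\le c .$$

**Theorem 5.2.** *There is an absolute integer $n$ with the following property. Fix $\eta,L,D>0$ and a regular schedule. There are $c\in(0,\frac12]$ and $C\ge1$ such that, for every $c$-admissible sequence, some $(L,D)$-instance on $\mathbb R^4\times\mathbb R^n$ has bounded Alt2-EG iterates satisfying*

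$$C^{-1}LD\,\lambda_k\le\|F(z_k)\|\le C\,LD\,\lambda_k\qquad\text{for all }k\ge0 .$$

*The constants depend only on $\eta L$ and the schedule. For constant schedules they depend only on $\eta L$.*

**Corollary 5.3.** *Fix a regular schedule and a step size satisfying (3).*

*(i) Every $(L,D)$-instance satisfies $\liminf_k\|F(z_k)\|=0$ if and only if $\sum_k\omega_k=\infty$.*

*(ii) For all $K\ge1$, the supremum of $\min_{k<K}\|F(z_k)\|^2$ over $(L,D)$-instances is $\Theta\big(L^2D^2/(1+S_K)\big)$. The constants depend only on $\eta L$ and the schedule.*

*(iii) If $\tau_k,\gamma_k\to\infty$, then some $(L,D)$-instance satisfies $\limsup_k\|F(z_k)\|>0$.*

*If $\gamma_k\to\infty$, parts (i) and (iii) hold for every $\eta<1/L$.*

### 5.3. Structure of the Hard Instance

We describe the construction informally here and prove it in Appendix A.

The min player circles the center with a gradient of size $\lambda_k$. Each turn of its update lowers $f$ by about $h_k\lambda_k^2$. The max player restores this amount with a much smaller gradient, of size $\rho_k=\lambda_k/\sqrt{\tau_k}$, while staying on a sphere. To keep these gradients consistent with one smooth function, the max player follows a smoothed fractal path that avoids its own past. Meanwhile, the squared radius of the min player's circle shrinks by the factor $1-2\eta^2\omega_k\lambda_k^2$. So the motion persists when $\sum_k\omega_k\lambda_k^2$ is small.

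To extend this local picture to a star-convex-star-concave function, we use a function that is flat near $(1,1)$ and has slack in Assumption 2 around that region. Let

$$I=(\tfrac34,\tfrac54),\qquad J=[\tfrac12,\tfrac32],\qquad J_0=J\setminus(\tfrac23,\tfrac43).$$

**Lemma 5.4.** *There is $w:\mathbb R\times\mathbb R\to\mathbb R$ with Lipschitz gradient such that*

*(i) $w(s,t)=-w(t,s)$, $\nabla w(0,0)=0$, and $w(s,0)=0$ for $s\ge0$;*

*(ii) $w=0$ on $I\times I$;*

*(iii) with center $(0,0)$, we have $\Delta_x[w]\ge\mathbf 1_{J_0\times J}$ and $\Delta_y[w]\ge\mathbf 1_{J\times J_0}$.*

## 6. Addressing the Second Limitation: Acceleration Is Impossible

A randomized first-order method chooses each point as a measurable function of a random seed and the values and gradients of $f$ at its earlier points. Its points need not be bounded or lie in the span of past gradients.

**Theorem 6.1.** *There is an absolute $c>0$ with the following property. Let $L,D>0$, $N\ge1$ and $d\ge2049N^3$. For every randomized first-order method, there is an $(L,D)$-instance on $\mathbb R^d\times\mathbb R^d$ with $z_0=0$ such that, with probability at least $3/4$, each of the method's first $N$ points satisfies*

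$$\|F(z)\|\ge\frac{cLD}{\sqrt N}.$$

Together with Theorem 5.1 for $\tau_k=1$, this shows that the dimension-free complexity of the class is $\Theta(L^2D^2/\epsilon^2)$ for small $\epsilon/(LD)$.

## 7. Example

**Example 1.** *Let $\tau_k=(k+1)^\alpha$ with $0<\alpha\le1$, and let $\eta\le1/(2L)$. Each schedule below is regular, so Corollary 5.3 gives the following. The last column applies strictly below the threshold. At the threshold, the rate is $\Theta(1/\log K)$.*

| Method | $\gamma_k$ | $\liminf\Vert F\Vert=0$ on all instances iff | Worst-case $\min_{k<K}\Vert F(z_k)\Vert^2$ |
|---|---|---|---|
| Two-timescale EG | $\infty$ | $\alpha\le1/2$ | $\Theta(K^{-(1-2\alpha)})$ |
| Ordinary alternation | $\tau_k$ | $\alpha\le1/2$ | $\Theta(K^{-(1-2\alpha)})$ |
| Double step | $\sqrt{\tau_k}$ | $\alpha\le2/3$ | $\Theta(K^{-(1-3\alpha/2)})$ |

The condition $\sum_k\tau_k^{-2}=\infty$ is thus exact for the first two methods. The double step, introduced for local stability, also strictly enlarges the globally safe range. For every schedule in the table, some instance has $\limsup_k\|F(z_k)\|>0$.

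## 8. Conclusion

For regular schedules, we determined the growth condition and the worst-case rate of Alt2-EG under Assumptions 1 and 2. We also showed that convergence along a subsequence is the most one can guarantee when both parameters diverge, and that the class admits no dimension-free acceleration.

Our instances have Lipschitz gradients but are not $C^2$. Those of Theorem 5.2 depend on the step size and schedule, and use one specified initial point. We do not determine the threshold under higher smoothness, under random initialization, or for irregular schedules.

## A. Proofs for Section 5

### A.1. Proof of Theorem 5.1

Take $z^*=0$ and omit the index $k$. Let

$$F_g(x,y)=\big(\nabla_xf(x,y),\,-\nabla_yf(x-g\nabla_xf(x,y),y)\big).$$

By Assumption 1, $F_g$ is $L(1+gL)$-Lipschitz and $\|F_g\|\le(1+gL)\|F\|$. Write

$$(p,-q)=F_g(x,y),\qquad(\tilde p,-\tilde q)=F_g(u,v),\qquad Q=h^2\|p\|^2+\eta h\|q\|^2 .$$

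Let $E_k=\|x_k\|^2+\|y_k\|^2/\tau_k$. Expanding (2) and using $\tau_{k+1}\ge\tau_k$ gives

$$E_{k+1}\le E_k-2h\big(\langle\tilde p,u\rangle-\langle\tilde q,v\rangle\big)+h^2\|\tilde p-p\|^2+\eta h\|\tilde q-q\|^2-Q .$$

Since $\|(u,v)-(x,y)\|^2\le\tau Q$ and $h\le\eta$, the two squared differences contribute at most $\kappa^2Q$.

Put $\bar u=u-g\tilde p$. Apply $\Delta_x[f]\ge0$ at $(u,v)$, then $\Delta_y[f]\ge0$ at $(\bar u,v)$, then (1). Together with the descent lemma and $gL\le1$, these give

$$\langle\tilde p,u\rangle-\langle\tilde q,v\rangle\ge f(u,v)-f(\bar u,v)\ge\tfrac g2\|\tilde p\|^2 .$$

This is Lemma D.1 of Kim & Kim (2024). Their proof displays the resulting term without the factor $2h$, which is harmless there because the term is dropped. We obtain

$$E_{k+1}\le E_k-(1-\kappa^2)\big(hg\|\tilde p\|^2+Q\big).$$

Next, $hg\|p\|^2\le2hg\|\tilde p\|^2+2hgL^2\tau Q\le2hg\|\tilde p\|^2+2Q$. Also $\|\nabla_yf(x,y)\|\le\|q\|+\|p\|$, so $\|F\|^2\le3\|p\|^2+2\|q\|^2$. Therefore

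$$\eta^2\omega\|F\|^2=(h^2+hg)\|F\|^2\le10\big(hg\|\tilde p\|^2+Q\big).$$

Summing over $k$ and using $E_0\le D^2$ proves the theorem. □

### A.2. Proof of Lemma 5.4

Choose a smooth $\sigma:\mathbb R\to\mathbb R$ with $\sigma(s)=s$ outside $[\frac14,2]$, with $\sigma=1$ on $\bar I$, and with $\sigma'>0$ outside $\bar I$. Write $s_-=\min(s,0)$ and define

$$\psi(a,b)=\frac{a|a|-b|b|}{a^2+b^2},\qquad w_0(s,t)=st\,\psi(\sigma(s),\sigma(t))+2s_-^2-2t_-^2,$$

with $w_0(0,0)=0$.

The function $\psi$ is homogeneous of degree zero and has a locally Lipschitz gradient off the origin. At distance $r$ from the origin, its first derivatives are $O(1/r)$ and, almost everywhere, its second derivatives are $O(1/r^2)$. Moreover, $\|(\sigma(s),\sigma(t))\|$ is comparable to $\|(s,t)\|$, and $\sigma'$ and $s\sigma''(s)$ are bounded. By the product rule, $\nabla w_0=O(r)$ and the second derivatives of $w_0$ are bounded. Hence $\nabla w_0$ is Lipschitz. Properties (i) and (ii) are immediate.

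For (iii), we compute

$$\Delta_x[w_0]=s^2t\,\sigma'(s)\,\partial_a\psi(\sigma(s),\sigma(t))+2s_-^2,\qquad
\partial_a\psi(a,b)=\frac{4|a|b^2}{(a^2+b^2)^2}\,\mathbf 1_{\{ab>0\}} .$$

The first term is negative only if $s,t<0$. There it equals $-4|s|^3|t|^3/(s^2+t^2)^2\ge-2s^2$. So $\Delta_x[w_0]\ge0$ everywhere. It is continuous and positive on the compact set $J_0\times J$. Hence a large multiple $w$ of $w_0$ satisfies the first inequality in (iii). The second follows from $\Delta_y[w](s,t)=\Delta_x[w](t,s)$. □

For the rest of the paper, fix a smooth $\theta:\mathbb R\to[0,1]$ that equals one on $[\frac23,\frac43]$ and vanishes outside $J$. Then $\theta'$ vanishes outside $J_0$.

### A.3. Proof of Theorem 5.2

We use two classical results.

**Lemma A.1** (Assouad, 1983). *For $m\ge1$ and $0<\alpha<1$, there are $m'$, $C$ and a map $\Gamma:\mathbb R^m\to\mathbb R^{m'}$ such that $C^{-1}\|a-b\|^\alpha\le\|\Gamma(a)-\Gamma(b)\|\le C\|a-b\|^\alpha$ for all $a,b$.*

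**Lemma A.2** (Whitney extension; Stein, 1970, Chapter VI, Theorem 4). *Let $E\subset\mathbb R^n$. Suppose that affine maps $P_a:\mathbb R^n\to\mathbb R^3$, for $a\in E$, satisfy $\|P_a(a)\|,\|DP_a\|\le B$ and*

$$\|DP_a-DP_b\|\le B\|a-b\|,\qquad\|P_a(b)-P_b(b)\|\le B\|a-b\|^2 .$$

*Then some $C^1$ map $V_0$ on $\mathbb R^n$ satisfies $V_0(a)=P_a(a)$ on $E$. The norms of $V_0$ and $DV_0$, and the Lipschitz constant of $DV_0$, are at most $C_nB$.*

The usual statement takes $E$ closed, and the data above extend to the closure by continuity.

The next lemma reduces the theorem to constructing a sequence of linear maps. Let $\mathbf e$ be the first coordinate vector of $\mathbb R^n$. The min variable is now written $(s,x)\in\mathbb R\times\mathbb R^3$.

**Lemma A.3.** *For $k\ge1$, let $y_k\in\mathbb R^n$ be unit vectors within $1/10$ of $\mathbf e$, let $r_k>0$, and let $M_k\in\mathbb R^{3\times n}$ have norm at most one. Suppose that for all $k<l$, with $\delta=\|y_l-y_k\|$,*

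$$4(r_k+r_l)\le\delta,\qquad\|M_k-M_l\|\le B\delta,\qquad\|(M_k-M_l)y_l\|\le B\delta^2.\tag{4}$$

*Then some $f$ satisfies Assumptions 1 and 2, with center $0$ and with $L$ depending only on $B$ and $n$, and*

$$f((s,x),y)=\langle x,M_ky\rangle\quad\text{whenever }s\in I,\ \|x\|<2,\ \|y-y_k\|<r_k .$$

*Proof.* Assign the map $M_k$ to every point of the ball $B(y_k,2r_k)$. Points in the $k$th and $l$th balls are at least $\delta/2$ apart, and both are within $2\delta$ of $y_l$. So (4) gives the hypotheses of Lemma A.2, and we obtain $V_0$ with $V_0(y)=M_ky$ on $B(y_k,2r_k)$.

These balls lie in $B(\mathbf e,1/5)$. After multiplying by a cutoff, we may assume that $V_0$ vanishes outside $B(\mathbf e,1/2)$. Put $V(y)=\|y\|V_0(y/\|y\|)$. Since $\big\|y/\|y\|-y_k\big\|\le2\|y-y_k\|$, we have $V(y)=M_ky$ on $B(y_k,r_k)$.

Let $\chi:\mathbb R^3\to\mathbb R^3$ be smooth and compactly supported, with $\chi(x)=x$ for $\|x\|\le3$. With $t=\langle\mathbf e,y\rangle$, define

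$$f=\Lambda\,w(s,t)+\theta(s)\theta(t)\,\phi,\qquad\phi=s\,\langle\chi(x/s),V(y)\rangle,$$

where the second term is zero unless $s,t\in J$. On its support, $x$ is bounded and $\frac12\le\|y\|\le2$. So this term has a Lipschitz gradient, and $\phi$ is bounded there, with bounds depending only on $B$ and $n$.

The function $\phi$ is positively homogeneous of degree one in $(s,x)$, and separately in $y$. By Euler's identity,

$$\Delta_x[f]=\Lambda\Delta_x[w]+s\theta'(s)\theta(t)\phi,\qquad\Delta_y[f]=\Lambda\Delta_y[w]-t\theta(s)\theta'(t)\phi .$$

By Lemma 5.4(iii), both are nonnegative for a large enough $\Lambda=\Lambda(B,n)$. The origin is stationary. The stated formula for $f$ follows from Lemma 5.4(ii). □

**Normalization.** In Steps 1–4, we assume $\eta\le\eta_0$ for a sufficiently small absolute constant $\eta_0$. All $O(\cdot)$ constants are absolute. We also assume, for all $k\ge0$,

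$$\begin{gathered}
\lambda_k\le\eta^3,\qquad\sum_j\omega_j\lambda_j^2\le\eta,\qquad|\lambda_{k+1}/\lambda_k-1|\le\eta h_k\lambda_k,\\
0\le h_k-h_{k+1}\le\eta^2h_k,\qquad|g_{k+1}-g_k|\le\eta h_k .
\end{gathered}\tag{5}$$

Step 5 removes these restrictions. Put $\rho_k=\lambda_k/\sqrt{\tau_k}$. Then

$$h_k\lambda_k^2=\eta\rho_k^2,\qquad\rho_k\le\lambda_k,\qquad\rho_{k+1}/\rho_k=1+O(\eta^2).\tag{6}$$

**Step 1: The path of the min player.** Identify $\mathbb C$ with $\mathbb R^2$. Define

$$a_k=\lambda_k\big(g_k+\tfrac32h_k\big),\qquad\mu_k=\lambda_k\Big(a_k-i\sqrt{1-a_k^2}\Big),$$

and let $b_0=1$, $p_k=\mu_kb_k$ and $b_{k+1}=b_k-h_kp_k$. Direct computation gives

$$|b_{k+1}|^2=(1-2\eta^2\omega_k\lambda_k^2)|b_k|^2,\qquad\langle b_k-(g_k+h_k)p_k,\,p_k\rangle=\tfrac12\eta\rho_k^2|b_k|^2.\tag{7}$$

In particular, $1-2\eta^3\le|b_k|^2\le1$. By (5), we have $\mu_{k+1}-\mu_k=O(\eta h_k\lambda_k^2)$ and $\mu_k\mu_{k+1}=-\lambda_k^2(1+O(\eta))$. Hence

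$$p_{k+1}-p_k=(\mu_{k+1}-\mu_k-h_k\mu_k\mu_{k+1})\,b_k=\eta\rho_k^2\,b_k+O(\eta^2\rho_k^2).\tag{8}$$

**Step 2: The path of the max player.**

**Lemma A.4.** *There are absolute constants $n$ and $A\ge1$, and unit vectors $y_k\in\mathbb R^n$ within $2\eta$ of $\mathbf e$, with the following properties. Put $q_k=(y_{k+1}-y_k)/\eta$.*

*(a) $\|q_k\|=\rho_k(1+O(\eta))$ and $\|q_{k+1}-q_k\|=O(\eta\rho_k)$.*

*(b) If $0<(l-k)\eta\le A$, then $\|y_l-y_k\|\ge\frac14(l-k)\eta\rho_k$.*

*(c) If $(l-k)\eta>A$, then $\rho_k+\rho_l+|p_l-p_k|^{1/2}=O(\|y_l-y_k\|)$.*

*Proof.* Applying Lemma A.1 with exponents $1/2$ and $1/4$ gives a map $\Gamma$ on $\mathbb C\times\mathbb R$ with $\Gamma(0,0)=0$ and

$$\|\Gamma(p,T)-\Gamma(p',T')\|\asymp|p-p'|^{1/2}+|T-T'|^{1/4}.$$

Let $T_k=\eta\sum_{j<k}\rho_j^4$ and $G_k=\Gamma(p_k,T_k)$. Since $\rho_j^4\le\eta^6\omega_j\lambda_j^2$, we have $T_k\le\eta^8$. Thus $\|G_k\|=O(\eta^{3/2})$.

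Let $m=\lceil1/\eta\rceil$. By (6) and (8), $\|G_{k+j}-G_k\|=O(\rho_k)$ for $0\le j\le2m$. The average $\bar G_k=m^{-2}\sum_{j,j'=0}^{m-1}G_{k+j+j'}$ therefore satisfies

$$\begin{aligned}
\bar G_k-G_k&=O(\rho_k),\\
\bar G_{k+1}-\bar G_k&=m^{-2}\textstyle\sum_{j=0}^{m-1}(G_{k+j+m}-G_{k+j})=O(\eta\rho_k),\\
\bar G_{k+2}-2\bar G_{k+1}+\bar G_k&=m^{-2}(G_{k+2m}-2G_{k+m}+G_k)=O(\eta^2\rho_k).
\end{aligned}$$

Multiply $\Gamma$ by a small absolute constant so that $\beta_k:=\|\bar G_{k+1}-\bar G_k\|/(\eta\rho_k)\le\frac12$. The last estimate and (6) give $\beta_{k+1}-\beta_k=O(\eta)$.

Suppose $(l-k)\eta>A$. Over $\lceil A/\eta\rceil$ consecutive indices, $\rho_j$ changes by a factor $1+O(A\eta)$. Using the first or the last such block in $[k,l)$, we get, for small $\eta$,

$$T_l-T_k\ge\tfrac A2\max(\rho_k,\rho_l)^4 .$$

The bound $\bar G_k-G_k=O(\rho_k)$ does not involve $A$. We can therefore fix $A$ so large that $\|\bar G_l-\bar G_k\|\ge\frac12\|G_l-G_k\|$ for all such pairs. This proves (c) with $\bar G$ in place of $y$.

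We now add a spiral to correct the speed. Let

$$W_k=A\rho_ke^{i\varphi_k},\qquad\varphi_0=0,\qquad\varphi_{k+1}=\varphi_k+\frac\eta A\sqrt{1-\beta_k^2}.$$

By (6),

$$W_{k+1}-W_k=i\eta\rho_k\sqrt{1-\beta_k^2}\,e^{i\varphi_k}+O(\eta^2\rho_k).$$

So $\zeta_k=(\bar G_k,W_k)$ has increments of norm $\eta\rho_k(1+O(\eta))$, and second differences $O(\eta^2\rho_k)$.

If $0<(l-k)\eta\le A$, then $(l-k)\eta/(2A)\le\varphi_l-\varphi_k\le1$. Hence

$$|W_l-W_k|\ge A\rho_k\sin(\varphi_l-\varphi_k)\ge\tfrac14(l-k)\eta\rho_k .$$

Finally, $\|\zeta_k\|\le\eta$ for small $\eta$. Put $y_k=(\sqrt{1-\|\zeta_k\|^2},\zeta_k)$. The added coordinate has increments $O(\eta^2\rho_k)$ and does not decrease distances. All three properties follow. □

**Step 3: The linear maps.** Write $\mathbb R^3=\mathbb Re_1\oplus\mathbb C$. We construct $x_k,u_k,v_k$ inductively so that

$$\begin{gathered}
x_k=\xi_ke_1+b_k,\qquad|\xi_k-1|\le\textstyle\sum_{j<k}\omega_j\lambda_j^2,\qquad\|u_k-(x_k-h_kp_k)\|\le\eta h_k\lambda_k,\\
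\|v_k-y_{k+1}\|\le C_1\eta^2\rho_k,\qquad\big|\|v_k\|^2-1\big|\le C_1\eta^2\rho_k^2 .
\end{gathered}\tag{9}$$

The absolute constant $C_1$ is fixed below. Start with $x_0=e_1+b_0$, $u_0=x_0-h_0p_0$ and $v_0=y_1$. Index $0$ is auxiliary, and the actual run starts at index $1$.

Assume (9) at index $k$, and omit that index. For $|\varepsilon|\le\eta\rho^2$, put

$$P=p+\varepsilon e_1,\qquad\bar u=u-gP,\qquad\nu=\langle q,v\rangle .$$

Since $y_k$ and $y_{k+1}$ are unit vectors, $\langle q,y_{k+1}\rangle=\frac\eta2\|q\|^2$. Lemma A.4(a), (7) and (9) give

$$\nu=\tfrac12\eta\rho^2+O(\eta^2\rho^2),\qquad\langle\bar u,P\rangle=\xi\varepsilon+\tfrac12\eta\rho^2+O(\eta^2\rho^2).$$

As $|\xi-1|\le\eta$, the difference $\langle\bar u,P\rangle-\nu$ has opposite signs at $\varepsilon=\pm\eta\rho^2$. Choose $\varepsilon$ where it vanishes. Then $\varepsilon=O(\eta^2\rho^2)$. Define

$$M_{k+1}=\frac{Pv^\top}{\|v\|^2}+\frac{b\,\big(q-\nu v/\|v\|^2\big)^\top}{\langle b,\bar u\rangle},\qquad x_{k+1}=x_k-hP .$$

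The denominator $\langle b,\bar u\rangle$ is $1+O(\eta)$. By construction, the identities

$$M_{k+1}v_k=P,\qquad M_{k+1}^\top\bar u=q_k\tag{10}$$

hold exactly. Since $|h\varepsilon|\le h^2\lambda^2\le\omega\lambda^2$, the conditions on $x_{k+1}$ in (9) hold.

By (9), both $\langle q,y_{k+1}-v\rangle$ and $\langle v,y_{k+1}-v\rangle=\frac12(1-\|v\|^2-\|y_{k+1}-v\|^2)$ are $O(\eta^2\rho^2)$. Thus $P':=M_{k+1}y_{k+1}$ equals $P+O(\eta^2\rho^2)$. Using also (8) and Lemma A.4(a), we obtain

$$\begin{aligned}
M_{k+1}y_{k+1}&=p_k+O(\eta^2\rho_{k+1}^2),\\
M_{k+1}&=p_{k+1}y_{k+1}^\top+b_{k+1}q_{k+1}^\top+O(\eta\rho_{k+1}).
\end{aligned}\tag{11}$$

In particular, $\|M_{k+1}\|=O(\lambda_{k+1})$.

Now define the next half step as (2) prescribes for the objective $\langle x,M_{k+1}y\rangle$:

$$u_{k+1}=x_{k+1}-h_{k+1}P',\qquad\bar x=x_{k+1}-g_{k+1}P',\qquad v_{k+1}=y_{k+1}+\eta M_{k+1}^\top\bar x .$$

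The condition on $u_{k+1}$ holds because $\|P'-p_{k+1}\|=O(\eta\rho^2)\le\eta\lambda_{k+1}$. By (5) and (9),

$$\bar x-\bar u=(x_{k+1}-u_k)-(g_{k+1}-g_k)P'-g_k(P'-P)=O(\eta h\lambda).$$

So (10) gives

$$v_{k+1}=2y_{k+1}-y_k+\eta M_{k+1}^\top(\bar x-\bar u).$$

The last term is $O(\eta^3\rho^2)$. Its constant may depend on $C_1$, but its norm is at most $\eta^2\rho^2$ once $\eta_0$ is small. Moreover,

$$2y_{k+1}-y_k-y_{k+2}=\eta(q_k-q_{k+1}),\qquad\|2y_{k+1}-y_k\|^2=1+2\eta^2\|q_k\|^2 .$$

Both conditions on $v_{k+1}$ therefore hold with a constant that depends only on (6) and Lemma A.4(a). We take this constant as $C_1$ and choose $\eta_0$ afterwards. This closes the induction.

**Step 4: Compatibility.** We verify (4). Let $1\le k<l$ and $\delta=\|y_l-y_k\|$. By (6) and Lemma A.4(b) and (c), we have $\eta(\rho_k+\rho_l)=O(\delta)$. So $r_k=c_0\eta\rho_k$ satisfies the first condition in (4) for a small absolute $c_0$.

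Write $(M_k-M_l)y_l=M_ky_k-M_ly_l+M_k(y_l-y_k)$, and note that $\langle y_k,y_l-y_k\rangle=-\delta^2/2$. Then (11) gives

$$\begin{aligned}
\|M_k-M_l\|&\le|p_k-p_l|+\|b_kq_k^\top-b_lq_l^\top\|+O(\delta),\\
(M_k-M_l)y_l&=p_{k-1}-p_{l-1}+\langle q_k,y_l-y_k\rangle\,b_k+O(\delta^2).
\end{aligned}\tag{12}$$

Suppose first that $(l-k)\eta>A$. Lemma A.4(c) gives $\|q_k\|,\|q_l\|=O(\delta)$. With (8), it also gives $|p_k-p_l|,|p_{k-1}-p_{l-1}|=O(\delta^2)$. The remaining conditions in (4) follow.

Otherwise, let $j=l-k$, so that $j\eta\rho_k\le4\delta$. For $k-1\le k'\le l$,

$$\rho_{k'}=\rho_k(1+O(j\eta)),\qquad b_{k'}=b_k+O(j\eta),\qquad q_{k'}=q_k+O(j\eta\rho_k).$$

Together with (8), these make the first line of (12) $O(\delta)$. Summing (8), and summing the increments of $y$, gives

$$p_{l-1}-p_{k-1}=j\eta\rho_k^2\,b_k+O(j^2\eta^2\rho_k^2),\qquad\langle q_k,y_l-y_k\rangle=j\eta\rho_k^2+O(j^2\eta^2\rho_k^2).$$

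The leading terms cancel in the second line of (12), which is thus $O(\delta^2)$.

Lemma A.3 now yields $f$ with an absolute smoothness constant $L_0$. All of $x_k,u_k,\bar x,\bar u$ have norm $\sqrt2+O(\eta)<2$. By (9), $\|v_k-y_{k+1}\|<r_{k+1}$ for small $\eta_0$. So every query in (2) lies in a region where $f$ is the bilinear function used in Step 3, and the coordinate $s=1$ never moves. By (10), Alt2-EG maps $z_k=((1,x_k),y_k)$ to $z_{k+1}$ for every $k\ge1$. Finally, $\|z_k\|\le3$, and (11) gives

$$\tfrac12\lambda_k\le\|M_ky_k\|\le\|F(z_k)\|=O(\lambda_k).$$

**Step 5: Removing the normalization.** Let $\eta,L,D$ be arbitrary, and set

$$\hat\eta=\min\Big\{\eta_0,\ \frac{\eta L}{L_0},\ \frac1{10L_0}\Big\},\qquad c=\hat\eta^3 .$$

Every $c$-admissible sequence satisfies the first line of (5) with step size $\hat\eta$. By regularity, the second line holds from some index $k_0$ on, and $k_0=0$ for constant schedules. Apply Steps 1–4 to this tail. We obtain $f$ and a run $(z_k)_{k>k_0}$.

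Since $\hat\eta L_0\le\frac1{10}$, the bounds on $F_g$ in Appendix A.1 show that each iteration map differs from the identity by a $\frac12$-Lipschitz map. It is therefore a bijection, and it fixes $0$. Extend the run backwards to index $0$. Then $\|z_k\|\le2\|z_{k+1}\|$, so $\|z_0\|\le R:=3\cdot2^{k_0+1}$.

The same bounds give $\|z_{k+1}-z_k\|\le2\hat\eta\|F(z_k)\|$. Hence consecutive gradient norms differ by a factor of at most two, as do consecutive $\lambda_k$. So $\|F(z_k)\|\asymp\lambda_k$ for all $k\ge0$, with constants depending only on $k_0$.

Finally, let

$$\tilde f(z)=\frac{\hat\eta D^2}{\eta R^2}\,f\Big(\frac{Rz}{D}\Big).$$

This function satisfies Assumption 1 with constant $\hat\eta L_0/\eta\le L$, and it satisfies Assumption 2. With step size $\eta$, its iterates are $Dz_k/R$. Their gradient norms are $\frac{\hat\eta}{\eta LR}\,LD\,\|F(z_k)\|$, which proves the theorem. □

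### A.4. Proof of Corollary 5.3

Let $c$ be given by Theorem 5.2. Call a stretch of indices a *descent* if $1/\lambda_{k+1}-1/\lambda_k=c/\tau_k$ throughout it, and an *ascent* if this difference is $-c/\tau_k$. While $\lambda_k\le c$, consecutive terms differ by a factor of at most two. Thus $|\lambda_{k+1}-\lambda_k|\ge c\lambda_k^2/(2\tau_k)$, and over any one such stretch

$$\sum\omega_k\lambda_k^2\le\frac2c\,\sup\lambda_k\cdot\sup\Big(\frac1{\tau_k}+\frac1{\gamma_k}\Big).\tag{13}$$

(i) Sufficiency follows from Theorem 5.1. If $S_\infty<\infty$, apply Theorem 5.2 to the constant sequence $\lambda_k=c/\sqrt{1+S_\infty}$.

(ii) The upper bound follows from Theorem 5.1 and $\|F(z_0)\|\le LD$. For the lower bound, take $\lambda_k=c^2/(8\sqrt{1+S_K})$ for $k\le K$, and descend forever afterwards. By (13), the weighted sum is at most $c^4/64+c/2\le c$.

(iii) If $\sum_k1/\tau_k<\infty$, then $S_\infty<\infty$ and (i) applies. Otherwise, start a descent from $\lambda_0=c^2/16$. For $j=1,2,\dots$, continue descending until a later index $k_j$ with $\sup_{k\ge k_j}(1/\tau_k+1/\gamma_k)\le2^{-j}$. Then ascend until the sequence is first at least $\lambda_0$, and begin the next descent.

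Each ascent ends because $\sum_k1/\tau_k=\infty$, and the sequence never exceeds $2\lambda_0$. By (13), the weighted sum is at most

$$\frac{4\lambda_0}c+\sum_{j\ge1}\frac{8\lambda_0}c\,2^{-j}\le c .$$

So the sequence is $c$-admissible and $\limsup_k\lambda_k\ge\lambda_0$.

Theorem 5.2 does not use (3), and Theorem 5.1 can be applied to a tail of the run. This gives the last statement of the corollary. □

## B. Proofs for Section 6

### B.1. A Star-Convex-Star-Concave Chain

For $s,t\in\mathbb R^N$, let $\Theta_i=\theta(s_i)\theta(t_i)$ and $\Theta_0=0$. Put $\vartheta=\max|\theta'|$ and $\Lambda=1+6\vartheta$, and define

$$H_j(s,t)=\sum_{i=1}^j\Big[\Lambda\,w(s_i,t_i)+(1-\Theta_{i-1})\,\Theta_i\,(s_i-t_i)\Big],\qquad H=H_N .$$

**Lemma B.1.**

*(a) $H$ satisfies Assumptions 1 and 2, with center $0$ and an absolute smoothness constant, and $H(0)=0$.*

*(b) If $s_N,t_N\in J$, then $\|\nabla H(s,t)\|\ge1/3$.*

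*(c) If $s_i,t_i\in I$ for all $i\ge j$, then $H=H_j$ near $(s,t)$.*

*Proof.* Each summand has a Lipschitz gradient and involves at most two consecutive pairs $(s_i,t_i)$. So the smoothness constant does not depend on $N$. Also $H(0)=0$ and $\nabla H(0)=0$. Let

$$m_i=(1-\Theta_{i-1})(s_i-t_i)-\Theta_{i+1}(s_{i+1}-t_{i+1}),$$

omitting the last term if $i=N$. Then $|m_i|\le2$ whenever $s_i,t_i\in J$.

(a) Differentiation gives

$$\Delta_x[H]=\sum_i\Big[\Lambda\Delta_x[w](s_i,t_i)+(1-\Theta_{i-1})\Theta_it_i+s_i\theta'(s_i)\theta(t_i)\,m_i\Big].$$

The middle term is nonnegative. The last is at least $-3\vartheta\,\mathbf 1_{J_0\times J}(s_i,t_i)$. Lemma 5.4(iii) then gives $\Delta_x[H]\ge0$. Since $H(s,t)=-H(t,s)$, also $\Delta_y[H]\ge0$.

(b) Let $j$ be the first index with $s_j,t_j\in J$. Then $\Theta_{j-1}=0$, and by Lemma 5.4(i),

$$\begin{aligned}
s_j\partial_{s_j}H-t_j\partial_{t_j}H={}&\Lambda\big(\Delta_x[w]+\Delta_y[w]\big)(s_j,t_j)+\Theta_j(s_j+t_j)\\
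&+\big(s_j\theta'(s_j)\theta(t_j)-t_j\theta(s_j)\theta'(t_j)\big)m_j .
\end{aligned}$$

If $s_j$ or $t_j$ lies in $J_0$, this is at least $\Lambda-6\vartheta=1$. Otherwise it is at least $s_j+t_j>1$. Since $\|(s_j,t_j)\|\le3$, the claim follows.

(c) For each $i>j$, both $w(s_i,t_i)$ and $1-\Theta_{i-1}$ vanish near the point. □

### B.2. Proof of Theorem 6.1

**The instance.** Let $U\in\mathbb R^{d\times N}$ have uniformly random orthonormal columns $U_1,\dots,U_N$. Put $R=\sqrt N$, let $\mathbf 1$ be the all-ones vector, and define

$$\tilde H(x,y)=H(\mathbf 1+U^\top x,\ \mathbf 1+U^\top y).$$

This function satisfies Assumption 2 with center $x^*=y^*=-U\mathbf 1$, where $\|x^*\|=R$.

To handle unbounded queries, fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals one on $[0,3]$ and zero on $[4,\infty)$. Put $e_x=\max(\|x\|-2R,0)$, define $e_y$ likewise, and let

$$f_U=\chi_0(\|x\|/R)\,\chi_0(\|y\|/R)\,\tilde H(x,y)+\Lambda'(e_x^2-e_y^2).$$

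For $\|x\|,\|y\|\le4R$, we have $\tilde H=O(R^2)$ and $\nabla\tilde H=O(R)$. So the first term has an absolute smoothness constant. Its $\Delta_x$ is nonnegative for $\|x\|\le3R$, and is at least $-O(R^2)$ everywhere. Also,

$$\Delta_x[e_x^2]\ge2e_x(\|x\|-R)-e_x^2=e_x(e_x+2R),$$

which is at least $3R^2$ for $\|x\|\ge3R$. The same estimates hold for $y$. A large absolute $\Lambda'\ge1$ therefore ensures

$$\Delta_x[f_U]\ge\tfrac{\Lambda'}2e_x(e_x+2R),\qquad\Delta_y[f_U]\ge\tfrac{\Lambda'}2e_y(e_y+2R).\tag{14}$$

The point $z^*$ is stationary. Thus $f_U$ satisfies both assumptions, with an absolute smoothness constant $L_1$.

**The method discovers one column per query.** Define $f_{U,j}$ by replacing $H$ with $H_j$. It depends only on $U_1,\dots,U_j$. Consider the simulated run in which the $j$th query is answered using $f_{U,j}$. Its $j$th point $(x^{(j)},y^{(j)})$ depends only on the seed and $U_1,\dots,U_{j-1}$.

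Conditionally on these, each $U_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Chebyshev's inequality,

$$\Pr\big(\|x^{(j)}\|\le4R\ \text{ and }\ |\langle U_i,x^{(j)}\rangle|\ge\tfrac14\big)\le\frac{256N}{d-N},$$

and the same holds for $y^{(j)}$. There are at most $2N^2$ such events. Since $d\ge2049N^3$, none of them occurs with probability at least $3/4$. Assume this from now on.

If $\|x^{(j)}\|>4R$ or $\|y^{(j)}\|>4R$, the cutoff gives $f_U=f_{U,j}$ near the $j$th point. Otherwise Lemma B.1(c) gives the same conclusion. By induction, the simulated and actual runs agree on their first $N$ points.

**The gradient is large at these points.** Fix one of them and let $e=\max(e_x,e_y)$. By (1),

$$\langle F(z),z-z^*\rangle\ge\Delta_x[f_U]+\Delta_y[f_U].$$

Since $\|z-z^*\|\le\sqrt2\,(e+3R)$, (14) gives $\|F(z)\|\ge\Lambda'e/5$.

If $\Lambda'e\ge1/10$, then $\|F(z)\|\ge1/50$. Otherwise $\|x\|,\|y\|<3R$, so both cutoffs equal one near $z$. The $N$th coordinates of $\mathbf 1+U^\top x$ and $\mathbf 1+U^\top y$ lie in $I$. Lemma B.1(b) then gives

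$$\|F(z)\|\ge\tfrac13-2\sqrt2\,\Lambda'e\ge\tfrac1{50}.$$

**Scaling.** Apply this argument to the method, in rescaled coordinates, run on

$$\frac{LD^2}{2NL_1}\,f_U\Big(\frac{\sqrt{2N}}{D}\,z\Big).$$

With $z_0=0$, this is an $(L,D)$-instance. With probability at least $3/4$ over $U$ and the seed, the first $N$ gradient norms are all at least $LD/(50L_1\sqrt{2N})$. By averaging, some fixed $U$ achieves this probability over the seed alone. □
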